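# Robust estimation of the mean for longitudinal data with skipped visits: the limits of model-free methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For longitudinal data with elliptical errors and dropouts at random, Qin and Zhu gave a robust estimating equation that is unbiased whatever the density generator and the dropout process. We ask whether this is possible when visits after the first can be skipped, under unrestricted missingness at random. We determine exactly the covariance matrices for which a bounded, nondegenerate estimating function for the mean vector has this property. Each follow-up visit must be partially correlated with at most one other, and the partial correlations must satisfy a Diophantine condition. With three or more visits, almost no matrix qualifies.

The obstruction affects all estimators once the generator and the missing data process may differ between subjects. Assume at least four visits, a known generic scatter matrix, bounded $p$th moments, complete records with conditional probability at least $1/2$, and a small fraction $\eta$ of outliers. The minimax error is then of order $n^{-1/2}+(\eta+1/n)^{p/(p+1)}$, against $n^{-1/2}+\eta$ for dropouts.

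**Keywords:** elliptical distribution; longitudinal data; minimax rate; non-monotone missing data; reflection group; robustness

## 1. Introduction

Longitudinal records are often incomplete and often contain outliers. For dropouts that are missing at random (MAR), Qin and Zhu [13] handled both problems by applying a bounded odd score to the Cholesky innovations. Under elliptical errors each innovation is symmetric given the past, and the past determines the probability of observing it. Their estimating function for the mean is therefore unbiased without a model for the generator or for the dropout process. The argument works subject by subject, so both may even vary between subjects.

In many studies, subjects miss a visit and later return. Several robust methods accept such patterns. Little [10] used likelihoods for the multivariate $t$ and contaminated normal families, and Yuan *et al.* [16] studied related estimating equations. Danilov *et al.* [3] proved consistency of generalized S-estimators for elliptical data missing completely at random. Frahm and Jaekel [5] extended Tyler's estimator, and Frahm *et al.* [6] pointed out that MAR alone does not guarantee consistency of M-estimators. Guillot *et al.* [7] recently treated the geometric median for mechanisms that preserve symmetry.

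On the minimax side, the error due to a fraction $\eta$ of outliers is of order $\eta$ for complete elliptical data, even without moments; see Chen *et al.* [1] and Novikov *et al.* [12]. Ma *et al.* [11] obtained rates in contamination neighbourhoods of missingness completely at random. We know of no work asking whether the method of [13] has any counterpart for non-monotone MAR data.

In this paper we answer that question. First, we characterize the covariance matrices for which a counterpart exists. Second, for a generic covariance matrix and at least four visits, we show that a bounded estimating function that is always unbiased can use only the first visit. Thus the initial estimator of [13] is of the only kind that remains available. Third, for subjects with their own generators and mechanisms, we find the minimax rate over all estimators in the setting of the abstract. With finite variances, outliers cost $\eta^{2/3}$ instead of $\eta$.

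Sections 2 and 3 give the model and an estimator. Section 4 states the results, Section 5 applies them to common covariance structures, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2. Models

Consider $n$ independent subjects, each with $m\ge2$ scheduled visits, and let

$$Y_i=\mu+\epsilon_i,\qquad \epsilon_i=LZ_i,\qquad \Sigma=LL^T. \tag{1}$$

Here $\mu\in\mathbb R^m$, $L$ is lower triangular and nonsingular, and $Z_i$ has a spherically symmetric density. Let $F=\{1,\dots,m\}$, and let $S_i\subset F$ be the set of observed visits. We always assume $1\in S_i$. The mechanism is MAR if

$$P(S_i=S\mid Y_i)=\pi_{i,S}(Y_{i,S})\quad\text{for every }S.$$

Dropout is the special case in which $S_i$ always has the form $\{1,\dots,j\}$.

Put $d=m-1$ and write $z=(z_1,z')$, identifying $\{z_1=0\}$ with $\mathbb R^d$. For $a\ge2$, let $u_a$ be the $a$th column of $L^{-1}$, scaled to unit length. These vectors form a basis of $\mathbb R^d$, and

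$$\langle u_a,u_b\rangle=-\rho_{ab}\qquad(a\ne b),$$

where $\rho_{ab}$ is the partial correlation of visits $a$ and $b$ given all the others, computed from $\Sigma$. Let $\mathcal G$ be the graph on $\{2,\dots,m\}$ that joins $a$ and $b$ when $\rho_{ab}\neq0$.

Let $P_S$ be the orthogonal projection onto $\{u_a:a\notin S\}^\perp$. Observing $Y_{i,S}$ is equivalent to observing $P_S\tilde Y_i$, where $\tilde Y_i=L^{-1}Y_i=\theta+Z_i$ and $\theta=L^{-1}\mu$. We write $P_a=P_{F\setminus\{a\}}$. Then $s_a=2P_a-I$ is the reflection in the mirror $u_a^\perp$.

An *estimating function* is a family $h=(h_S)$ of Borel functions. At the true mean, subject $i$ contributes $h_{S_i}(P_{S_i}Z_i)$. The family may depend on $\Sigma$ in any way.

- We call $h$ *model-free* if this contribution has mean zero for every spherical density with identity covariance and every MAR mechanism.
- We call an $\mathbb R^m$-valued $h$ *nondegenerate* if $E\{h_F(Z)Z^T\}$ is nonsingular for $Z\sim N(0,I)$. This is the usual nonsingularity of the sensitivity matrix, required only for complete normal data.

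These definitions involve only the errors. Hence they also apply, conditionally on the covariates, to the regression model of [13].

## 3. Proposed method

Suppose that $\Sigma$ is known, that $E|Z_i|^p\le m$ for a given $p>0$, and that $\eta$ is a given contamination rate. Put $K=(2m)^{1/p}$, and let $\psi_T(x)=x\min(1,T/|x|)$ be the Huber function for vectors.

For dropouts, the idea of [13] leads to the equations

$$\sum_{i=1}^n 1\{j\in S_i\}\,\psi_{K+1}(\tilde Y_{ij}-\hat\theta_j)=0,\qquad j=1,\dots,m. \tag{2}$$

For arbitrary patterns, we propose the following procedure.

*Step 1.* Obtain $\hat\theta_1$ from Equation (2) with $j=1$, using only the subjects $i\le n/2$.

*Step 2.* Put $w_i=1\{|\tilde Y_{i1}-\hat\theta_1|\le K+1\}$ and $T=(K+1)(\eta+1/n)^{-1/(p+1)}$. Obtain $\hat\theta'$ from

$$\sum_{i>n/2}w_i\,\psi_T\{P_{S_i}(\tilde Y_i'-\hat\theta')\}=0. \tag{3}$$

*Step 3.* Set $\hat\mu=L\hat\theta$.

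Both equations are first-order conditions of convex minimization problems.

**Remark 1.** Equation (3) is slightly biased, and $T$ balances this bias against the effect of outliers. The weights $w_i$ improve the balance. A spherical vector of length $r$ has its first coordinate in a fixed interval with probability $O(1/r)$, so $w_iZ_i$ has one more moment than $Z_i$.

## 4. Theoretical properties

We use the following conditions.

**(C.1)** $m\ge4$ and $\mathcal G$ is connected.

**(C.2)** For some $2\le a<b\le m$, the value $|\rho_{ab}|$ is not in
$$\mathcal E=\{0,\ \cos(2\pi/5),\ 1/2,\ 1/\sqrt2,\ \cos(\pi/5)\}.$$

**(C.3)** Each subject follows model (1) with $E|Z_i|^p\le m$, and has an MAR mechanism with $\pi_{i,F}\ge1/2$. The densities and mechanisms may differ between subjects.

**(C.4)** Independently, with probability $\eta$, each record is replaced by a draw from an arbitrary distribution.

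For $m\ge4$, Conditions (C.1) and (C.2) hold for an open set of matrices $\Sigma$ of full measure. This is what we mean by generic.

Let $r_n(\eta)$ be the infimum of the radii $r$ for which some estimator satisfies $P(|\hat\mu-\mu|>r)\le1/4$, for all $\mu$ and all distributions allowed by (C.3) and (C.4). The estimator may use $\Sigma$, $p$ and $\eta$. Define $r_n^{\rm drop}(\eta)$ in the same way when only dropout patterns occur.

**Theorem 1.** *Fix $\Sigma$ and $p>0$. The following hold for all sufficiently large $n$ and all sufficiently small $\eta\ge0$, with thresholds and constants depending only on $\Sigma$ and $p$.*

*(a) $r_n^{\rm drop}(\eta)\asymp n^{-1/2}+\eta$.*

*(b) Under (C.1) and (C.2),*
$$r_n(\eta)\asymp n^{-1/2}+(\eta+1/n)^{p/(p+1)},$$
*and the proposed estimator attains this rate. The lower bound remains true if no subject misses more than one visit. For $p=2$ it remains true if, in addition, every $\epsilon_i$ has covariance exactly $\Sigma$.*

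Part (a) follows from standard arguments and is included for comparison. The rate in (b) is the familiar rate for the mean of an arbitrary distribution with $p+1$ bounded moments. With skipped visits, elliptical symmetry is thus worth exactly one moment. For $p<1$, uniform root-$n$ estimation fails even without outliers.

The next two results concern estimating functions. They involve neither contamination nor differences between subjects.

**Theorem 2.** *Under (C.1) and (C.2), every bounded model-free estimating function depends only on the first visit. That is, there is a function $h_0$ such that $h_S(P_Sz)=h_0(z_1)$ almost everywhere, for every $S$.*

**Theorem 3.** *Let $m\ge2$ and let $\Sigma$ be any positive definite matrix. A bounded, nondegenerate, model-free estimating function exists if and only if every vertex of $\mathcal G$ has degree at most one and*

$$\inf_{k=1,3,5,\dots}k\,|\sin(k\arccos\rho_{ab})|>0\qquad\text{for all }2\le a<b\le m. \tag{4}$$

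**Remark 2.** Put $t=\pi^{-1}\arccos\rho_{ab}$. The inequality in (4) holds if $t$ is badly approximable, or rational with even reduced denominator. It fails for rational $t$ with odd denominator. It also fails for almost every $t$. Indeed, almost every continued fraction contains pairs of consecutive, arbitrarily large partial quotients, and one of any two consecutive convergent denominators is odd. For $m\ge3$, the matrices in Theorem 3 therefore form a null set.

The main tool is the following decomposition, in which $\varphi$ is the standard normal density.

**Proposition 1.** *Let $d\ge3$, and let finitely many reflections $s_a$, with unit normals $u_a$, generate a dense subgroup of $O(d)$. There is a constant $C$ such that, for every $|v|\le1$,*

$$\varphi(z-v)-\varphi(z)=\sum_a q_a(z),\qquad z\in\mathbb R^d,$$

*where $|q_a(z)|\le C|v|(1+|z|)^{-d-1}$ and*

$$q_a(s_az)=q_a(z),\qquad \int_{\mathbb R}q_a(z+tu_a)\,dt=0\quad\text{for all }z. \tag{5}$$

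The first property in (5) will let us remove $q_a$ from the distribution of complete records by mixing MAR mechanisms that skip visit $a$. The second makes this change invisible in the incomplete records. Together, these changes imitate a shift of the mean.

## 5. Application to common covariance structures

For exchangeable correlation with parameter $\rho\ne0$, every partial correlation equals $\rho/\{1+(m-2)\rho\}$, so $\mathcal G$ is complete. For first-order autoregressive (AR1) correlation with $\rho\ne0$, $\mathcal G$ is a path. By Theorem 3, neither structure admits a bounded, nondegenerate, model-free estimating function when $m\ge4$.

The simulations in [13] use these structures with $m=6$ and $\rho=0.6$. Then $\rho_{23}$ equals $3/17$ and $15/34$, respectively, so Theorems 1(b) and 2 apply to both.

For AR1 correlation with $m=3$, we have $\arccos\rho_{23}=\pi/2-\arctan\rho$. Such an estimating function exists at $\rho=\sqrt2-1$, where the angle is $3\pi/8$. None exists at $\rho=1/\sqrt3$, where the angle is $\pi/3$. Both outcomes occur on dense sets of values of $\rho$.

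## 6. Discussions and future work

With dropouts, one estimating function can be bounded and unbiased for all generators and all MAR mechanisms. With skipped visits, this is almost never possible for the whole mean vector. Two restrictions on this conclusion should be kept in mind.

First, we allow the full MAR class, so absence at one visit may be related to responses observed later. The mechanisms in our proofs are randomized monotone in the sense of Robins and Gill [14]: choose a visit at random, inspect the other responses, and decide whether to record it. This can happen when stored samples are assayed retrospectively. If attendance is known to depend only on the observed past, the argument of [13] still applies to the innovations of the observed subsequence.

Second, the lower bound in Theorem 1(b) uses differences between subjects. It makes no claim about estimators that learn a generator assumed common to all subjects.

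Our upper bounds take $\Sigma$, $p$ and $\eta$ as known, and we have not studied finite-sample performance numerically. Adaptation to these quantities is left open, as are the minimax rates when (C.1) or (C.2) fails.

## Appendix. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use three published facts, each for $d\ge3$.

**(F1)** In a finite irreducible reflection group on $\mathbb R^d$, the unit normals of two distinct mirrors have an inner product whose absolute value is in $\mathcal E$. This follows from the classification [9, Chapter 2].

**(F2)** An infinite irreducible subgroup of $O(d)$ generated by reflections is dense [4].

**(F3)** If a finite symmetric set generates a dense subgroup of $SO(d)$, then for small $\delta$ every rotation is within $\delta$ of a product of at most $C\log^C(1/\delta)$ generators. This is the Solovay–Kitaev theorem; see [15, Lemma 5 and Theorem 6].

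A subspace invariant under $s_a$ either contains $u_a$ or is orthogonal to it. Under (C.1), the group generated by $s_2,\dots,s_m$ is therefore irreducible on $\mathbb R^d$. If (C.2) also holds, the group is infinite by (F1), and hence dense by (F2).

### A.1. Proof of Proposition 1

A *word* is a finite sequence of the reflections $s_a$, acting by their product. Call $x$ *$t$-clear* for a word if, when the reflections are applied successively to $x$, each acts on a point at distance greater than $t$ from its mirror. Any point within $t'<t$ of such an $x$ is $(t-t')$-clear.

**Lemma 1.** *For each $\kappa\in(0,1)$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $1/4\le|x|\le4$, there are words $w,w'$ of opposite parity and length at most $1/\delta$ such that $x$ is $\delta$-clear for both and $|wx-w'x|\le\kappa\delta$.*

*Proof.* Apply (F3) to the products $s_as_b$, and append one reflection when needed. For each $g\in O(d)$ we obtain a word $w(g)$ with the same determinant as $g$, within $\delta^2$ of $g$ in operator norm, and of length at most $\ell=C\log^C(1/\delta)$. Taking the first such word in a fixed enumeration makes the choice measurable.

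Let $\mathcal R\subset SO(d)$ be a $\kappa\delta/8$-net of the rotations within $24\ell\delta$ of $I$, with $|\mathcal R|\le(C\ell/\kappa)^{d^2}$. Draw $y$ uniformly on the sphere of radius $|x|$, and independently draw $g$ uniformly on $SO(d)$. Choose measurably a reflection $s_y$ that fixes $y$.

By invariance of Haar measure, each $gs_yR$ with $R\in\mathcal R$ is independent of $y$. For a fixed word of length at most $\ell$, the probability that $y$ is not $4\ell\delta$-clear is at most $C\ell^2\delta$. Since $(1+|\mathcal R|)\ell^2\delta\to0$, for small $\delta$ we can fix $y$ and $g$ such that $y$ is $4\ell\delta$-clear for $w(g)$ and for every $w(gs_yR)$.

Choose $g_0$ with $g_0x=y$. Apply $w(g_0)$ to $x$, omitting each reflection whose mirror is within $\delta$ of the current point. An omitted reflection would have moved that point by at most $2\delta$, and all later steps are isometries. We obtain a word $w_0$ for which $x$ is $\delta$-clear, and $x_1=w_0x$ satisfies

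$$|x_1-y|\le2\ell\delta+4\delta^2\le3\ell\delta .$$

Thus $x_1$ is $\delta$-clear for $w(g)$ and for every $w(gs_yR)$.

Also $|s_yx_1-x_1|\le6\ell\delta$, so a rotation within $24\ell\delta$ of $I$ takes $x_1$ to $s_yx_1$. Hence some $R\in\mathcal R$ satisfies

$$|gs_yRx_1-gx_1|=|Rx_1-s_yx_1|\le\kappa\delta/2.$$

Take $w=w(g)w_0$ and $w'=w(gs_yR)w_0$. They have opposite parity and length at most $2\ell\le1/\delta$, and $|wx-w'x|\le\kappa\delta/2+8\delta^2\le\kappa\delta$. ∎

We now prove the proposition. Put $N=d+2$ and $\|q\|=\sup_z(1+|z|)^N|q(z)|$. Let $\|\phi\|_*$ be the infimum of $\sum_a\|q_a\|$ over all decompositions $\phi=\sum_aq_a$ into complex Borel functions satisfying (5). By dominated convergence, $\|\cdot\|_*$ is countably subadditive.

*Step 1: wave packets.* Let $U$ be the characteristic function of the uniform distribution on the unit ball, and put $B(z)=\prod_{j\ge1}U(2^{-j}z)$. This is the classical construction of a smooth bump by infinite convolution. The function $B$ is radial, and it decreases faster than any power because $|U(z)|\le C/|z|$. Moreover, $B(\delta z)$ is the characteristic function of a distribution $\beta_\delta$ on the ball of radius $\delta$. Define

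$$W_{\delta,x}(z)=e^{i\langle x,z\rangle}B(\delta z),\qquad 0<\delta\le1.$$

These functions have three properties.

1. $\|W_{\delta,x}\|\le C\delta^{-N}$.
2. If $|\langle x,u_a\rangle|>\delta$, then $W_{\delta,x}+W_{\delta,s_ax}$ satisfies (5). Indeed, on each line parallel to $u_a$, the Fourier transform of either term vanishes near zero.
3. $W_{\delta,x}$ is the average of $W_{\delta/2,y}$ over $|y-x|\le\delta/2$, because $B(z)=U(z/2)B(z/2)$.

Take $w$ even and $w'$ odd from Lemma 1. Summing the functions in property 2 along each word, with alternating signs, gives

$$\|W_{\delta,x}-W_{\delta,wx}\|_*+\|W_{\delta,x}+W_{\delta,w'x}\|_*\le C\delta^{-N-1}.$$

Thus $W_{\delta,x}=D_{\delta,x}+\tfrac12(W_{\delta,wx}-W_{\delta,w'x})$ with $\|D_{\delta,x}\|_*\le C\delta^{-N-1}$. By property 3,

$$W_{\delta,x}=D_{\delta,x}+\int W_{\delta/2,y}\,\nu_{\delta,x}(dy). \tag{6}$$

Here $2\nu_{\delta,x}$ is the difference of the uniform distributions on two balls of radius $\delta/2$ whose centres are within $\kappa\delta$. Fix $\kappa$ so small that $\nu_{\delta,x}$ has total variation norm at most $2^{-N-2}$, and take $\delta_0\le1/12$. Choosing the first admissible pair of words makes all terms measurable in $x$, so they can be integrated.

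Iterate Equation (6), starting from $1/3\le|x|\le3$ and $\delta\le\delta_0$. The lengths of the centres change by at most $\delta$ in total, so Lemma 1 always applies. After $j$ iterations the remainder is uniformly bounded by $2^{-(N+2)j}$. Therefore

$$\|W_{\delta,x}\|_*\le C\sum_{j\ge0}2^{-(N+2)j}(2^{-j}\delta)^{-N-1}\le C\delta^{-N-1}. \tag{7}$$

*Step 2: functions with spectrum in an annulus.* Let $g_0$ be smooth and supported in $1/2\le|x|\le2$. Write $\check g(z)=\int e^{i\langle x,z\rangle}g(x)\,dx$. Put $\delta_j=2^{-j}\delta_0$ and $g_{j+1}=g_j-g_j*\beta_{\delta_j}$. All the $g_j$ are supported in $1/3\le|x|\le3$.

The operator $g\mapsto g-g*\beta_\delta$ has norm at most $2$ on each Sobolev space $W^{k,1}$, and norm at most $C\delta$ from $W^{k+1,1}$ to $W^{k,1}$. Using the second bound for the last $A=N+3$ factors gives

$$\|g_j\|_1\le C2^{j(1-A)}\|g_0\|_{C^A}.$$

Since $\check g_0=\sum_j\int W_{\delta_j,x}\,g_j(x)\,dx$, inequality (7) yields

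$$\|\check g_0\|_*\le C\|g_0\|_{C^A}\sum_{j\ge0}2^{j(1-A)+j(N+1)}\le C\|g_0\|_{C^A}. \tag{8}$$

*Step 3: summation over scales.* Choose a smooth $\chi$ supported in $1/2\le|x|\le2$ with $\sum_{j\in\mathbb Z}\chi(2^jx)=1$ for $x\ne0$. Fourier inversion gives

$$\varphi(z-v)-\varphi(z)=\sum_{j\in\mathbb Z}2^{-jd}\check G_j(2^{-j}z),$$

where

$$G_j(x)=(2\pi)^{-d}\chi(x)\big(e^{-i2^{-j}\langle x,v\rangle}-1\big)e^{-4^{-j}|x|^2/2}.$$

We have $\|G_j\|_{C^A}\le C|v|2^{-j}$ for $j\ge0$, and $\|G_j\|_{C^A}\le C|v|2^{j(d+1)}$ for $j<0$. Decompose each $\check G_j$ by (8). Dilation preserves (5), so summation gives functions $q_a$ with

$$|q_a(z)|\le C|v|\Big\{(1+|z|)^{-d-2}+\sum_{j\ge0}\frac{2^j}{(2^j+|z|)^{d+2}}\Big\}\le \frac{C|v|}{(1+|z|)^{d+1}}.$$

They satisfy (5) by dominated convergence. Taking real parts completes the proof. ∎

### A.2. Proof of the upper bounds in Theorem 1

After centring at the true parameter, each of Equations (2) and (3) has the form

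$$\Psi(t)=n^{-1}\sum_i\psi_T\{A_i(x_i-t)\}=0,$$

where each $A_i$ is an orthogonal projection, possibly zero. Every summand is minus the gradient of a convex function.

Suppose that at least $cn$ summands have $A_i=I$ and $|x_i|\le T-1$. Then $\langle\Psi(0)-\Psi(t),t\rangle\ge c|t|^2$ for $|t|\le1$. By monotonicity along rays, if $|\Psi(0)|<c$, a root exists and every root satisfies

$$|t|\le|\Psi(0)|/c. \tag{9}$$

A subject is uncontaminated, complete and has $|Z_i|\le K$ with probability at least $(1-\eta)/4$. Such subjects supply the required summands in each half of the sample, with probability tending to one uniformly. For Equation (3), this holds on the event $|\hat\theta_1-\theta_1|\le1$.

For dropouts, $P(j\in S_i\mid Z_i)$ depends only on $Z_{i1},\dots,Z_{i,j-1}$. The uncontaminated terms of (2) therefore have mean zero, and $E|\Psi(0)|\le C(n^{-1/2}+\eta)$. Markov's inequality and (9) give the upper bound in (a). They give the same bound for $\hat\theta_1$ in Step 1, under any pattern.

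For Step 2, condition on the first half of the sample, with $|\hat\theta_1-\theta_1|\le1$. Before contamination, put $V_i=w_iP_{S_i}Z_i'$. Since $P(|Z_{i1}|\le K+2\mid |Z_i|=r)\le C/r$, we have $E(w_i|Z_i|^{p+1})\le C$.

Symmetry gives $E(w_iZ_i')=0$. The map $2P_S-I$ preserves $w_i$, $\pi_{i,S}$ and the distribution of $Z_i$, so $E\{w_i\pi_{i,S}(I-P_S)Z_i'\}=0$ for every $S$. Hence $EV_i=0$. It follows that

$$|E\psi_T(V_i)|\le CT^{-p},\qquad E|\psi_T(V_i)|^2\le CT^{(1-p)_+}.$$

Contamination changes each term with probability $\eta$, and by at most $2T$. Thus

$$E|\Psi(0)|\le C\{T^{-p}+\eta T+n^{-1/2}T^{(1-p)_+/2}\}\le C\{n^{-1/2}+(\eta+1/n)^{p/(p+1)}\}.$$

Markov's inequality and (9) finish the proof. ∎

### A.3. Proof of the lower bounds in Theorem 1

We use the two-point argument for contamination models, as in [1]. Let $Q_0$ and $Q_1$ be mixtures of record distributions allowed by (C.3), with $\theta=0$ and $\theta=v$, respectively. A guarantee that is uniform over (C.3) also holds for independent samples from these mixtures, by conditioning on the component drawn for each subject.

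Suppose that the total variation distance between $Q_0$ and $Q_1$ is at most $\eta+1/(4n)$. Contaminating with mixtures of the normalized positive and negative parts of $Q_0-Q_1$ reduces the distance to at most $1/(4n)$. The two samples are then within distance $1/4$, so $r_n(\eta)\ge|Lv|/2$.

Applied to complete normal data, this argument and the usual normal two-point bound give the lower bound $c(n^{-1/2}+\eta)$ in both (a) and (b). It remains to construct $Q_0$ and $Q_1$ with $|v|\ge c(\eta+1/n)^{p/(p+1)}$. Any constant moment bound will do, since the construction can be rescaled.

*Step 1: a heavy-tailed density.* Let $\varphi_\sigma$ be the $N(0,\sigma^2I_m)$ density. For an integer $J\ge1$, put $T=2^J$ and $\lambda=c_1T^{-p}$, with $c_1$ so small that $\lambda J\le1/2$ for all $J$. Define

$$f=(1-\lambda J)\varphi_1+\lambda\sum_{j=1}^J\varphi_{2^j}.$$

Then $\int|z|^pf\le M$, with $M$ independent of $J$, and

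$$f(z)\ge c\lambda(1+|z|)^{-m}\qquad\text{for }|z|\le T. \tag{10}$$

Let $v\in\mathbb R^d$ with $|v|\le1$, and let $\sigma\ge1$. Apply Proposition 1 in the variable $z'/\sigma$. It writes $\varphi_\sigma(\cdot-v)-\varphi_\sigma$ as a sum of functions that satisfy (5) and are bounded by

$$C|v|\sigma^{-m-1}e^{-z_1^2/(2\sigma^2)}(1+|z'|/\sigma)^{-m}.$$

Averaging over the components of $f$ gives $f(\cdot-v)-f=\sum_aq_a$, where (5) holds and

$$|q_a(z)|\le C|v|(1+|z|)^{-m},\qquad \int_{|z|>T}|q_a|\le C|v|/T. \tag{11}$$

*Step 2: matching the records.* Put $\gamma=1/(4d)$. Under $Q_1$, let $\tilde Y$ have density $f(\cdot-v)$. Let each pattern $F\setminus\{a\}$ have probability $\gamma$, and let $F$ have probability $3/4$, independently of $\tilde Y$.

Apply Step 1 to the shifts $v$ and $P_av$, and take linear combinations. We obtain functions $q_a^*$ satisfying (5) and (11) with

$$\sum_aq_a^*=f-\tfrac34f(\cdot-v)-\gamma\sum_af(\cdot-P_av).$$

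The function $k_a=q_a^*+\gamma\{f(\cdot-P_av)-f\}$ is invariant under $s_a$ and satisfies (11). Writing $(P_a)_\#$ for the marginal under $P_a$, we have

$$f-\sum_a(\gamma f+k_a)=\tfrac34f(\cdot-v),\qquad (P_a)_\#(\gamma f+k_a)=(P_a)_\#\{\gamma f(\cdot-v)\}. \tag{12}$$

Choose $|v|=c_2\lambda$ with $c_2$ small. By (10) and (11),

$$\pi_a=\gamma+3k_a1\{|z|\le T\}/f$$

takes values in $[0,2\gamma]$. Being invariant under $s_a$, it is a function of $(P_az,|z|)$.

*Step 3: realization by MAR subjects.* Divide $\mathbb R^m$ into spherical shells $A_l$ of equal dyadic width. For $Z$ with density $f$, define

$$\pi_{a,l}(x)=E\{\pi_a(Z)\mid P_aZ=x,\ Z\in A_l\},$$

with value $\gamma$ where this is undefined. As the width tends to zero, martingale convergence shows that $\bar\pi_a=\sum_l1_{A_l}\,\pi_{a,l}\circ P_a$ tends to $\pi_a$ in $L^1(f)$.

Put $b_l=\int_{A_l}f$, $f_l=f1_{A_l}/b_l$ and $t_l=M^{-1}\int|z|^pf_l$. Then $\sum_lb_lt_l\le1$. Let $Q_0$ be the following mixture of subjects with centre zero. Records that do not have a pattern $F\setminus\{a\}$ are complete.

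| Weight | Density of $Z$ | Probability of pattern $F\setminus\{a\}$ |
|---|---|---|
| $b_l(1+t_l)/3$, for each $l$ | $(f_l+t_lf)/(1+t_l)$ | $\pi_{a,l}(P_az)$ |
| $b_lt_l/3$, for each $l$ | $f$ | $2\gamma-\pi_{a,l}(P_az)$ |
| $2(1-\sum_lb_lt_l)/3$ | $f$ | $\gamma$ |

Every component is spherical and MAR, has $p$th moment at most $2M$, and has $\pi_F\ge1-2d\gamma=1/2$.

In the mixture, $Z$ has density $f$. Its subdensity on the pattern $F\setminus\{a\}$ is $f\bar\pi_a/3+2\gamma f/3$, which tends in $L^1$ to $\gamma f+k_a1\{|z|\le T\}$. By (11) and (12), sufficiently thin shells give

$$d_{\rm TV}(Q_0,Q_1)\le C|v|/T\le C'T^{-p-1}.$$

Take the least $J\ge1$ for which the last expression is at most $\eta+1/(8n)$. Then $|v|\ge c(\eta+1/n)^{p/(p+1)}$, as required.

Finally, let $p=2$. After rescaling, every component has $E|Z|^2\le m$. Mixing its density with an arbitrarily small proportion of a suitable $\varphi_\sigma$ gives equality, and hence covariance $\Sigma$. The record distributions change arbitrarily little. ∎

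### A.4. Proof of Theorem 2

**Lemma 2.** *Let $h$ be bounded and model-free, and let $Z\sim N(0,I)$. Then $h_S(P_SZ)=E\{h_F(Z)\mid P_SZ,|Z|\}$ almost surely. In particular,*

$$h_F(z)+h_F(s_az)=2h_{F\setminus\{a\}}(P_az)\quad\text{almost everywhere}. \tag{13}$$

*Proof.* Fix $S\neq F$, $0<\delta<1$ and a Borel set $A\subset\{|x|>\delta\}$. Consider the mechanism that observes $S$ when $P_Sz\in A$, and $F$ otherwise. Comparing it with complete observation gives

$$\int1_A(P_Sz)\{h_S(P_Sz)-h_F(z)\}g(z)\,dz=0 \tag{14}$$

for every spherical density $g$ with $\int(|z|^2-m)g=0$.

Now let $g\ge0$ be radial, bounded and compactly supported, with $\int(|z|^2-m)g>0$. Adding a positive multiple of $1\{|z|\le\delta\}$ makes this last integral zero without changing the left side of (14). So (14) holds for such $g$.

Taking differences and limits extends (14) to every integrable radial $g$. Letting $\delta\to0$ extends it to every $A$. This proves the first assertion. Given $(P_aZ,|Z|)$, the two possible values of $Z$ are mirror images and are equally likely, which gives (13). ∎

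For almost every $z_1$, Equations (5) and (13) give $\int h_F(z_1,z')q_a(z')\,dz'=0$ for all the functions $q_a$ of Proposition 1. Hence $\int h_F(z_1,z')\varphi(z'-v)\,dz'$ is constant for $|v|\le1$.

By completeness of the normal location family, $h_F(z_1,\cdot)$ is constant almost everywhere. Thus $h_F(z)=h_0(z_1)$. Since $P_Sz$ determines $z_1$, Lemma 2 gives the same conclusion for every $h_S$. ∎

### A.5. Proof of Theorem 3

For a bounded Borel function $f$ on $\mathbb R$, put

$$c_k(f;r)=\frac1\pi\int_0^{2\pi}f(r\cos t)\cos kt\,dt.$$

Transforms of this kind are familiar from tomography [2].

**Lemma 3.** *If $k\operatorname{ess\,sup}_{r>0}|c_k(f;r)|\to0$ along a sequence of odd $k\to\infty$, then $f$ is even almost everywhere.*

*Proof.* For odd $k$ the even part of $f$ contributes nothing, so assume that $f$ is odd. Then

$$c_k(f;r)=\pm\frac4\pi\int_0^{\pi/2}f(r\sin t)\sin kt\,dt.$$

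Take $\Phi\in C_c^\infty(0,\infty)$. Integrate $k\,c_k(f;k/u)$ against $\Phi(u)\,du/u$, and substitute $x=k\sin t/u$. Along the given sequence we get $\int_0^\infty f\chi_k\to0$, where

$$\chi_k(x)=\frac{k}{2x}\int_0^\pi\Phi(k\sin t/x)\sin kt\,dt.$$

The function $t\mapsto\Phi(k\sin t/x)$ vanishes near $0$ and $\pi$, and vanishes identically unless $k/x\ge c$. Its support has measure at most $Cx/k$, and its second derivative is bounded by $Ck^2/x^2$. A direct estimate and two integrations by parts give $|\chi_k(x)|\le C\min(1,x^{-2})$.

The substitution $t=xu/k$ on $[0,\pi/2]$ shows that $\chi_k(x)\to\int\Phi(u)\sin(xu)\,du$. By dominated convergence, the distributional Fourier transform of $f$ vanishes away from zero. Hence $f$ is a polynomial. Being bounded and odd, it is zero. ∎

The next lemma solves a small-divisor equation with a bound that is uniform in $r$. Estimates that lose one derivative are classical for badly approximable rotations [8]. We need a version that assumes the Diophantine bound only at odd frequencies.

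**Lemma 4.** *Let $0<\alpha<\pi$ and suppose $\inf_{k\ \rm odd}k|\cos(k\alpha/2)|>0$. Let $\psi$ be odd, twice continuously differentiable and compactly supported. There is a bounded Borel function $H(r,t)$, even in $t$, such that $H(r,t+\pi)=-H(r,t)$ and*

$$H(r,t+\alpha/2)+H(r,t-\alpha/2)=2\psi(r\cos t). \tag{15}$$

*Proof.* Let $V$ be a trigonometric polynomial of degree at most $D\ge1$ with only odd frequencies. Put $G(t)=V(t)+V(t+\alpha)$. We first show that

$$\|V\|_\infty\le CD\|G\|_1. \tag{16}$$

Set $\xi=1+\alpha/\pi$, so that $G(t)=V(t)-V(t+\pi\xi)$. Let $\nu_j/k_j$ be the convergents of $\xi$, and put $e_j=|k_j\xi-\nu_j|$, with $e_{-1}=1$. Take the first $j$ for which $e_j\le1/(\pi D)$. Then $k_j\le1/e_{j-1}<\pi D$.

If $\nu_j$ is odd, put $l=j$. Otherwise $k_j$ is odd, and

$$c/k_j\le|\cos(k_j\alpha/2)|\le\pi e_j/2.$$

In this case $e_j\ge c/D>0$, so the next convergent exists. Its numerator is odd, and we put $l=j+1$. In both cases $\nu_l$ is odd, $e_l\le1/(\pi D)$ and $e_{l-1}\ge c/D$.

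Telescoping gives

$$\sum_{0\le i<k_l}G(t+i\pi\xi)=V(t)+V(t\pm\pi e_l).$$

By Bernstein's inequality, the right side differs from $2V(t)$ by at most $\|V\|_\infty$. By the best approximation property of convergents, the points on the left are separated by at least $\pi e_{l-1}\ge c/D$ modulo $2\pi$. The absolute value of the sum is therefore at most $CD\|G\|_1+\|G'\|_1\le CD\|G\|_1$. This proves (16).

Now take $G(t)=2\psi(r\cos t)$. Then $\|G\|_1\le C/(1+r)$ and $\|G''\|_1\le C(1+r)$. Write $G=\sum_{j\ge0}G_j$, using dyadic differences of de la Vallée Poussin means. Each $G_j$ is a cosine polynomial with odd frequencies and degree at most $2^{j+1}$, and

$$\|G_j\|_1\le C\min\{(1+r)^{-1},\,4^{-j}(1+r)\}.$$

Obtain $H_j$ by dividing the $k$th coefficient of $G_j$ by $2\cos(k\alpha/2)$. By (16),

$$\sum_j\|H_j\|_\infty\le C\sum_j\min\{2^j/(1+r),\,(1+r)/2^j\}\le C,$$

uniformly in $r$. The function $H=\sum_jH_j$ has the required properties. ∎

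For $a\ne b$, let $\Pi$ be the plane spanned by $u_a$ and $u_b$, and put $\alpha=\arccos\rho_{ab}$. Choose polar coordinates $(r,t)$ in $\Pi$ so that the two mirrors have directions $\pm\alpha/2$. The inequality in (4) holds exactly when both

$$\inf_{k\ \rm odd}k|\cos(k\alpha/2)|>0\quad\text{and}\quad\inf_{k\ \rm odd}k|\sin(k\alpha/2)|>0. \tag{17}$$

*Necessity of (4).* Take any component of $h_F$, and restrict it to a translate of $\Pi$ on which (13) holds almost everywhere for $a$ and $b$. Almost every translate qualifies. Let $A_k(r)$ and $B_k(r)$ be its cosine and sine coefficients. They are uniformly bounded.

By (13), the averages of this component under the two reflections are $f_\pm\{r\cos(t\mp\alpha/2)\}$, for bounded functions $f_\pm$. Hence, for almost every $r$,

$$c_k(f_++f_-;r)=2A_k(r)\cos(k\alpha/2),\qquad c_k(f_+-f_-;r)=2B_k(r)\sin(k\alpha/2).$$

Suppose that the first inequality in (17) fails. Then $k|\cos(k\alpha/2)|\to0$ along some sequence of odd $k\to\infty$, because an exact zero recurs at all odd multiples. By Lemma 3, $f_++f_-$ is even, so $A_1=0$. In the same way, failure of the second inequality gives $B_1=0$.

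In either case $E\{h_F(Z)\langle v,Z\rangle\}=0$ for standard normal $Z$ and a nonzero $v\in\Pi$ that does not depend on the component or the translate. So $h$ is degenerate.

*Necessity of the degree condition.* Suppose that $h$ is nondegenerate and that $b$ is adjacent to both $a$ and $c$. The reflections $s_a,s_b,s_c$ act irreducibly on the three-dimensional span of their normals.

If they generate an infinite group, it is dense by (F2). The proof of Theorem 2, applied to translates of this span, shows that $h_F$ is constant along it. This contradicts nondegeneracy.

If the group is finite, (F1) and (4) leave only $0$ and $\pm1/\sqrt2$ as possible inner products among the three normals. Changing signs, we may assume that $\langle u_a,u_b\rangle=\langle u_b,u_c\rangle=1/\sqrt2$. With $x=\langle u_a,u_c\rangle$, the Gram determinant is $x-x^2$. It must be positive, so $x=1/\sqrt2$. But then $s_au_b$ is the normal of another mirror of the group, and

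$$|\langle s_au_b,u_c\rangle|=1-1/\sqrt2\notin\mathcal E.$$

This contradicts (F1).

*Sufficiency.* Under the degree condition, $\mathbb R^m$ is the orthogonal sum of the first coordinate axis, the lines $\mathbb Ru_a$ for isolated vertices, and the planes $\Pi$ for edges. Choose $\psi$ as in Lemma 4, nonnegative on $(0,\infty)$ and with $\psi'(0)>0$.

For the first axis use $\psi(z_1)$. For an isolated vertex use $1\{a\in S\}\psi(\langle u_a,z\rangle)$. For an edge $\{a,b\}$, let $h_F$ be the function $H$ of Lemma 4, evaluated at the projection of $z$ onto $\Pi$. Define

$$h_S=\begin{cases}h_F,&a,b\in S,\\ (h_F+h_F\circ s_a)/2,&a\notin S,\ b\in S,\\ (h_F+h_F\circ s_b)/2,&a\in S,\ b\notin S,\\ 0,&a,b\notin S.\end{cases}$$

By (15) and the evenness of $H$, the two middle expressions equal $\psi$ evaluated at the coordinate along the corresponding mirror line in $\Pi$. Thus every $h_S$ is a function of $P_Sz$.

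For each of these functions, $h_F-h_S$ either vanishes or changes sign under an orthogonal map that fixes $P_Sz$. The map is $s_a$, $s_b$, or the half-turn of $\Pi$. Hence $E\{\pi_S(h_F-h_S)\}=0$ for every spherical distribution and every MAR mechanism. Also $Eh_F=0$, since $h_F$ is odd. So all these functions are model-free.

Finally, the first cosine coefficient of $H$ is $c_1(\psi;r)/\cos(\alpha/2)>0$, and its sine coefficients vanish. Therefore $E\{h_F(Z)Z\}$ is a nonzero vector along the bisector $t=0$. The second inequality in (17) lets us repeat the construction about the perpendicular bisector, with $\pi-\alpha$ in place of $\alpha$. In total we obtain $m$ bounded model-free functions whose sensitivity vectors are nonzero and orthogonal. ∎
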